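# Optimal Bandwidths for Multivariate Local Polynomial Estimators: Uniqueness, Its Failure, and Inference without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Li and Yang (2015) derive the leading integrated mean squared error of a local polynomial estimator of order $p$ for a derivative of order $|k|$. They propose to justify plug-in inference through uniqueness of its minimizer. We settle the uniqueness question for weights supported in the interior of the design, both for product kernels with diagonal bandwidths and for the Gaussian kernel with full bandwidth matrices. With two or more regressors, the natural positivity condition guarantees uniqueness if and only if $p-|k|\le 1$. At higher orders uniqueness holds for almost every polynomial perturbation of the regression function, but it can fail severely: in sufficiently high dimension, any closed connected manifold can be a component of the set of optimal bandwidths. We then show that inference at most points does not require uniqueness. Let $\hat H$ be any data-driven bandwidth matrix, common to all evaluation points, such that $\|\hat H\|\to0$ and $n|\det\hat H|\to\infty$ in probability. For i.i.d. data with bounded design and finite error variance, the centered and standardized estimator is asymptotically normal outside a set of evaluation points of vanishing measure.

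**Keywords** Bandwidth matrix; Data-driven bandwidth; Local polynomial method; Uniqueness.

**JEL Classification** C14.

## 1. INTRODUCTION

Local polynomial estimators are usually computed with bandwidths chosen from the data, while their limit distributions are derived for nonrandom bandwidths. The standard way to connect the two has three steps. One shows that the leading mean squared error has a unique minimizer $h_o$, then that the selected bandwidth satisfies $\hat h/h_o\to1$, and finally that this substitution preserves the limit (Li and Li, 2010).

Building on Ruppert and Wand (1994) and Masry (1996), Gu et al. (2015) obtained the leading bias of every component of the multivariate estimator. They suggested that the three steps should then go through under conditions like those of Li and Zhou (2005). They left this analysis, and the treatment of nondiagonal bandwidth matrices, open.

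The uniqueness results of Yang and Tschernig (1999) and Li and Zhou (2005) concern estimators whose bias is linear in the squared bandwidths. Selectors aimed at derivatives were developed by Henderson et al. (2015) for regression and by Chacón and Duong (2013) for densities. Multiple local minima are known to occur in cross-validation curves (Hall and Marron, 1991) and in exact finite-sample risks (Marron and Wand, 1992). In those univariate problems the leading criterion still has only one minimizer.

In this article we obtain three groups of results.

First, we give the leading bias and variance at interior points in closed form, for every polynomial order $p$ and derivative $D^km$. For the Gaussian kernel the formulas allow a full bandwidth matrix (Theorem 1).

Second, we determine when the leading criterion has a unique minimizer. If $p-|k|\le1$, the analogue of the Li–Zhou condition is necessary and sufficient. At every order, uniqueness holds generically (Theorem 2). If $p-|k|\ge2$ and there are at least two regressors, the Li–Zhou condition no longer suffices. With diagonal bandwidths there can be exponentially many local minima, stable under perturbation, and deciding whether a minimizer exists is coNP-hard (Theorem 3 and Corollary 1).

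Third, we give a route to the limit distribution that uses none of the three steps. Theorem 4 applies to every global selector that satisfies, in probability, the two conditions imposed on nonrandom bandwidths. It gives the usual normal limit outside a set of evaluation points of vanishing measure. For such general selectors, Devroye and Penrod (1984) proved consistency of density estimators, and Einmahl and Mason (2005) obtained rates uniform in the bandwidth. Armstrong and Kolesár (2018) enlarge the critical value to protect a prespecified point. Our theorem shows that no enlargement is needed at most points. Coverage over most of a curve has been studied, for other reasons, by Nychka (1988) and Hall and Horowitz (2013).

## 2. TWO OPTIMAL BANDWIDTHS: AN ILLUSTRATIVE EXAMPLE

Let $X$ be uniform on $[-2,2]^2$, let the errors be homoskedastic, and let
$$m(x)=x_1^4+x_2^4-9x_1^2x_2^2+x_1^3x_2^3 .$$
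We estimate $m$ by a local quadratic or local cubic fit with the Gaussian kernel, and average the mean squared error over $[-1,1]^2$. Write $a_l=h_l^2$. By Theorem 1 below, the leading bias is
$$-\tfrac18(a_1\partial_1^2+a_2\partial_2^2)^2m=-3\{a_1^2-3a_1a_2+a_2^2+3a_1a_2x_1x_2\}.$$
The leading criterion is therefore
$$9(a_1^2-3a_1a_2+a_2^2)^2+9(a_1a_2)^2+\frac{C}{n\sqrt{a_1a_2}}. \tag{2.1}$$

The squared bias is positive for every nonzero $a\ge0$, which is the Li–Zhou condition. The last two terms of (2.1) depend only on $a_1a_2$, so the first term must vanish at a minimizer. Hence there are exactly two minimizers, with
$$h_1/h_2=(\sqrt5+1)/2\qquad\text{and}\qquad h_1/h_2=(\sqrt5-1)/2 .$$

The distribution of the data is invariant under exchange of the regressors. Any selector that treats them symmetrically and asymptotically minimizes (2.1) thus approaches each minimizer with probability tending to $1/2$. No nonrandom sequence satisfies $\hat h_l/h_{l,o}\to1$ for both $l$.

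## 3. OPTIMAL BANDWIDTHS FOR THE MULTIVARIATE LOCAL POLYNOMIAL ESTIMATOR

### 3.1. The Leading Bias and Variance

Consider the model
$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad X_i\in\mathbb R^d,\quad i=1,\dots,n .$$
For a nonsingular matrix $H$, fit a polynomial of total degree at most $p$ by least squares with weights $K(H^{-1}(X_i-x))$. For a multi-index $k$ with $|k|\le p$, let $\widehat{D^km}(x;H)$ be the $k$th derivative of this polynomial at $x$. We set it to zero if the fit is not unique.

**Assumption 1.**

(a) The $X_i$ are i.i.d. with a bounded density $f$ of bounded support, on which $m$ and $\sigma$ are bounded. The $\varepsilon_i$ are i.i.d. with mean zero and variance one, and are independent of the $X_i$.

(b) $K(u)=\prod_l\kappa(u_l)$, where $\kappa$ is a symmetric Lipschitz probability density. Both $\kappa$ and $\kappa'$ decrease faster than every power.

(c) On an open set $\mathcal O$, $m$ is $C^{p+2}$, $f$ is $C^1$ and positive, and $\sigma$ is continuous and positive. The weight $v\ge0$ is bounded, has compact support in $\mathcal O$, and satisfies $\int v>0$.

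In this section we consider two cases. In the *diagonal case*, $H=\operatorname{diag}(h_1,\dots,h_d)$ with $h_l>0$. In the *full case*, $\kappa$ is the standard normal density and $H$ is arbitrary. In both, the estimator depends on $H$ only through $A=HH^\top$.

**Notation 1.**

(i) $\mathcal A$ is the cone of positive definite matrices $A$, restricted to diagonal matrices in the diagonal case. Its closure is $\bar{\mathcal A}$. We write $a_l=A_{ll}$, $\Delta_A=\sum_{l,l'}A_{ll'}\partial_l\partial_{l'}$ and $m_\alpha=D^\alpha m/\alpha!$. The $l$th unit vector is $e_l$.

(ii) We put $r=\lfloor(p-|k|)/2\rfloor+1$, $\rho=|k|+d/2$ and $h_n=n^{-1/(4r+2\rho)}$. We let $\iota=1$ if $p-|k|$ is even, and $\iota=0$ otherwise.

(iii) $P_0,P_1,\dots$ are the monic orthogonal polynomials for $\kappa$. They satisfy $uP_j=P_{j+1}+\gamma_jP_{j-1}$, with $\gamma_0=0$ and $\gamma_j>0$ for $j\ge1$. Put $P_\alpha(u)=\prod_lP_{\alpha_l}(u_l)$ and, for a multi-index $j$,
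$$\lambda_j=(-1)^{|j|}D^kP_{k+2j}(0).$$
The zeros of each univariate $P_j$ are real, simple and symmetric about zero. Hence $\lambda_j>0$, and $D^kP_\alpha(0)=0$ unless $\alpha=k+2j$ for some $j$.

(iv) $\zeta(u)$ is the vector of monomials of degree at most $p$. We put $M=\int K\zeta\zeta^\top$, $\Gamma=\int K^2\zeta\zeta^\top$, $\ell_H=D^k_y\zeta(H^{-1}y)|_{y=0}$, and
$$s^2(x;H)=\frac{\sigma^2(x)\,\ell_H^\top M^{-1}\Gamma M^{-1}\ell_H}{nf(x)|\det H|},\qquad V(A)=\int_{\mathbb R^d}\omega^{2k}e^{-\omega^\top A\omega}\,d\omega .$$

(v) For nonrandom $H$, $\mu_n(x;H)$ is the conditional mean of $\widehat{D^km}(x;H)$ given $X_1,\dots,X_n$.

**Theorem 1.** *Under Assumption 1, the following hold uniformly for $x$ in compact subsets of $\mathcal O$ and $A/h_n^2$ in compact subsets of $\mathcal A$.*

1. *We have $\mu_n(x;H)-D^km(x)=b(x;A)+o_p(h_n^{2r})$. In the diagonal case,*
$$b=(-1)^{r-1}\Big\{\sum_{|j|=r}\lambda_ja^jm_{k+2j}+\iota\sum_{|j|=r-1}\sum_{l=1}^d\lambda_j\gamma_{k_l+2j_l+1}\,a^ja_l\,\frac{\partial_lf}{f}\,m_{k+2j+e_l}\Big\}. \tag{3.1}$$
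*In the full case,*
$$b=(-1)^{r-1}\Big\{\frac{(\Delta_A/2)^rD^km}{r!}+\iota\,\frac{\nabla f^\top}{f}A\,\frac{\nabla(\Delta_A/2)^{r-1}D^km}{(r-1)!}\Big\}. \tag{3.2}$$

2. *The conditional variance is $s^2(x;H)(1+o_p(1))$. In both cases $s^2(x;H)=C_K\sigma^2(x)V(A)/(nf(x))$, where $C_K>0$ depends only on $K,p,k$.*

The proof is in the Appendix. Formula (3.1) evaluates the matrix expressions (3.36)–(3.37) of Gu et al. (2015). The Hermite calculation behind (3.2) is related to the Gaussian-based kernels of Wand and Schucany (1990).

We measure error on the scale of $D^km$. At the bandwidth $h_n^2A$, the leading weighted integrated mean squared error $\int(b^2+s^2)v$ equals $h_n^{4r}R(A)$, where
$$R(A)=B(A)+C_0V(A),\qquad B(A)=\int b(x;A)^2v(x)\,dx,\qquad C_0=C_K\int\frac{\sigma^2v}{f}. \tag{3.3}$$
By Theorem 1, the exact conditional criterion divided by $h_n^{4r}$ converges in probability to $R$, uniformly on compact sets. We call a minimizer of $R$ over $\mathcal A$ an *optimal bandwidth*. The analogue of the Li–Zhou condition is
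$$B(A)>0\quad\text{for every nonzero }A\in\bar{\mathcal A}. \tag{P}$$

The functions $B$ and $V$ are homogeneous of degrees $2r$ and $-\rho$. If $B(A)>0$, then $t\mapsto R(tA)$ has a unique minimizer, which depends continuously on $A$. Its minimum is a constant times a positive power of
$$J(A)=B(A)V(A)^{2r/\rho}.$$
Under (P), local and global minimizers of $R$ therefore correspond to locally and globally minimizing rays of $J$. In particular, (P) implies uniqueness when $d=1$. In the diagonal case we may drop a constant factor and write
$$J(a)=B(a)\prod_la_l^{-c_l},\qquad c_l=\frac{r(2k_l+1)}{\rho},\qquad\sum_lc_l=2r. \tag{3.4}$$

### 3.2. When the Optimal Bandwidth Is Unique

**Theorem 2.** *Under Assumption 1, the following hold in both the diagonal and the full case.*

1. *Under (P), the set of optimal bandwidths is nonempty and compact.*
2. *If $p-|k|\le1$, then $R$ is strictly convex. An optimal bandwidth exists if and only if (P) holds, and it is then unique.*
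3. *For every $p$ and $k$ there is an integer $L$, not depending on $m$, with the following property. For Lebesgue-almost every polynomial $g$ of degree at most $L$, the regression function $m+g$ satisfies (P) and has a unique optimal bandwidth.*

*Proof.* 1. Under (P), $B(A)\ge c\|A\|^{2r}$. If $A_0\in\bar{\mathcal A}$ is singular, then $V(A_0)=\infty$, because the integrand is a nonzero nonnegative polynomial on almost every line parallel to a null vector. By Fatou's lemma, $V(A)\to\infty$ as $A\to A_0$. The sublevel sets of $R$ are therefore compact in $\mathcal A$.

2. Here $r=1$, so $b$ is linear in $A$ and $B$ is convex. The function $V$ is strictly convex, because $\omega^\top(A-A')\omega\ne0$ almost everywhere when $A\ne A'$. If (P) fails at $A_0$, then $B(A+A_0)=B(A)$ and $V(A+A_0)<V(A)$ for every $A\in\mathcal A$. In that event there is no minimizer.

3. Write $b_g$ for the leading bias with regression function $g$, and put
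$$\langle g,g'\rangle_A=\int b_g(x;A)b_{g'}(x;A)v(x)\,dx .$$
This is bilinear in $(g,g')$ and polynomial in $A$. Let $\nu=\dim\mathcal A$, and let $\mathcal P_L$ be the space of polynomials of degree at most $L$. We claim that, for some $L$,
$$\operatorname{rank}\big(\langle\cdot,\cdot\rangle_A-\langle\cdot,\cdot\rangle_{A'}\big)\big|_{\mathcal P_L}>2\nu\quad\text{for all distinct }A,A'\in\bar{\mathcal A}. \tag{3.5}$$

The operator $g\mapsto b_g(\cdot;A)$ has order $|k|+2r$. Its principal part has constant coefficients and, up to a factor of modulus one, symbol $\omega^k\pi_A(\omega)$. In the two cases respectively,
$$\pi_A(\omega)=\sum_{|j|=r}\frac{\lambda_ja^j\omega^{2j}}{(k+2j)!},\qquad\pi_A(\omega)=\frac{(\omega^\top A\omega/2)^r}{r!}.$$
The polynomial $\pi_A$ is nonnegative and determines $A\in\bar{\mathcal A}$. Given $A\ne A'$, we can thus choose $\omega$ with $\delta=\omega^{2k}\{\pi_A(\omega)^2-\pi_{A'}(\omega)^2\}\ne0$. Consider
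$$g_j(x)=(jt)^{-|k|-2r}\cos(jt\,\omega^\top x),\qquad j=1,\dots,2\nu+1 .$$
By the Riemann–Lebesgue lemma, the matrix of the difference form on these functions tends to $\frac\delta2(\int v)I$ as $t\to\infty$. Fix a large $t$ and approximate the $g_j$ by polynomials in $C^{p+2}$ on the support of $v$. This gives the rank bound for this pair and some $L$.

The pairs $(A,A')$ for which the rank on $\mathcal P_L$ is at most $2\nu$ form algebraic sets that decrease with $L$. By Hilbert's basis theorem they stabilize. This proves (3.5).

Call $g\in\mathcal P_L$ *exceptional* if $\langle m+g,\cdot\rangle_A=\langle m+g,\cdot\rangle_{A'}$ on $\mathcal P_L$ for some distinct $A,A'\in\bar{\mathcal A}$. For a fixed pair, such $g$ lie in an affine subspace of codimension greater than $2\nu$. The set of all such triples $(A,A',g)$ is therefore semialgebraic of dimension less than $\dim\mathcal P_L$. Hence the exceptional $g$ form a null set.

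If (P) fails for $m+g$, then $g$ is exceptional, with $A'=0$. On the open set where (P) holds, minimizers stay locally in a compact subset of $\mathcal A$. The minimum value of $R$ is thus locally Lipschitz in $g$, and so is differentiable almost everywhere. At a point of differentiability its derivative equals $2\langle m+g,\cdot\rangle_A$ for every minimizer $A$. Two distinct minimizers would make $g$ exceptional. ∎

The proof of part 2 also applies to a sum of criteria over components of the same order $|k|$, with (P) imposed on the sum. This covers estimation of the whole gradient by a local linear or local quadratic fit.

### 3.3. When the Optimal Bandwidth Is Not Unique

The function $B$ is a sum of squares of forms of degree $r$. The next lemma provides a converse.

**Lemma 1.** *Let $f$ be constant on $\mathcal O$, and let $Q=\sum_{i=1}^Iq_i^2$, where the $q_i$ are forms of degree $r$ in $a_1,\dots,a_d$.*

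1. *In the diagonal case, if $I\le2^d$, then for every kernel and weight in Assumption 1 there is a polynomial $m$ with $B=Q$. If $I\le d+1$, its degree can be taken to be at most $p+3$.*
2. *In the full case with $r\ge2$, there are a smooth $m$ and a weight $v$ such that $B(A)\ge Q(a)$ on $\bar{\mathcal A}$, with equality for diagonal $A$. Every minimizer of $R$ is then diagonal.*

*Proof.* 1. Orthonormalize the monomials $x^\beta$, $\beta\in\{0,1\}^d$, in $L^2(v)$ in order of degree, obtaining $\psi_1,\psi_2,\dots$. Expand
$$\sum_{i\le I}\psi_i(x)q_i(a)=\sum_{|j|=r}\sum_\beta\theta_{j\beta}\,a^jx^\beta,$$
and define
$$m(x)=(-1)^{r-1}\sum_{j,\beta}\theta_{j\beta}\frac{(k+2j)!}{\lambda_j}\,\frac{x^{k+2j+\beta}}{(k+2j+\beta)!}.$$
If $|j'|=|j|$ and $j'\ne j$, then $2j'_l>2j_l+1$ for some $l$, so $D^{k+2j'}x^{k+2j+\beta}=0$. By (3.1), $b=\sum_i\psi_iq_i$, and hence $B=Q$. If $I\le d+1$, the degree of $m$ is at most $|k|+2r+1\le p+3$.

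2. Let $E_A$ denote expectation for $y\sim N(0,A)$. For a form $u$ of degree $2r$ we have $(\Delta_A/2)^ru/r!=E_Au(y)$. For diagonal $A$, $E_Ay^{2j}$ is a positive constant times $a^j$. We can thus choose forms $u_i$, even in every coordinate, with $E_Au_i=q_i(a)$ for diagonal $A$.

Add to this list the forms $\Lambda y^\alpha$, where $|\alpha|=2r$ and $\alpha$ has an odd entry. Assign disjoint closed balls in $\mathcal O$ to the forms in the list, and let $v$ be supported on these balls with mass one on each. Choose a smooth $m$ such that $D^km$ equals the assigned form on each ball. Then
$$B(A)=\sum_i(E_Au_i)^2+\Lambda^2\sum_\alpha(E_Ay^\alpha)^2 ,$$
which equals $Q(a)$ for diagonal $A$.

By homogeneity, suppose that the largest diagonal entry of $A$ is one, say $A_{11}=1$. Let $\delta$ be the largest absolute off-diagonal entry. Each $E_Au_i$ is invariant under sign changes of the coordinates, so it has no term linear in the off-diagonal entries. The first sum is therefore at least $Q(a)-C\delta^2$. For distinct $l,l'>1$,
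$$E_Ay_1^{2r-1}y_l=C_1A_{1l},\qquad E_Ay_1^{2r-2}y_ly_{l'}=C_2A_{ll'}+C_3A_{1l}A_{1l'},$$
with $C_1,C_2>0$. Hence the second sum, including its factor $\Lambda^2$, is at least $c\Lambda^2\delta^2$. A large $\Lambda$ gives $B(A)\ge Q(a)$.

Finally, $V$ is strictly convex and invariant under these sign changes. Averaging $A$ over them gives its diagonal part, which therefore has smaller $V$ unless $A$ is diagonal. ∎

**Theorem 3.** *Let $d\ge2$ and $p-|k|\ge2$, so that $r\ge2$. Let $f$ be constant on $\mathcal O$. In the diagonal case, for every kernel and weight in Assumption 1, each of the following occurs for some polynomial $m$ satisfying (P).*

1. *There are exactly $r$ optimal bandwidths, and their ratios $a_1/a_2$ are any prescribed distinct positive numbers $t_1,\dots,t_r$. When $d=2$, no regression function satisfying (P) has more than $r$.*
2. *The set of optimal bandwidths is homeomorphic to $Z$, where $Z$ is any prescribed nonempty subset of the unit sphere of $\mathbb R^N$ defined by equations of degree at most two. Here we require that $d>rN$ and that $k$ have at least $rN$ zero entries.*
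3. *$R$ has at least $r^{d-1}$ local minimizers, and its value at one of them exceeds $\min R$ by more than any prescribed factor. This persists under small perturbations of $(m,f)$ in $C^{p+2}\times C^1$.*

*In the full case, the sets of optimal bandwidths described in parts 1 and 2 occur for a smooth $m$ satisfying (P) and a suitable weight.*

*Proof.* By Lemma 1, it suffices to construct a sum of squares $Q$, positive for nonzero $a\ge0$, for which $J=Q\prod_la_l^{-c_l}$ has the stated behavior.

1. Put $q(t)=\prod_i(t-t_i)$. Let $\pi$ be the polynomial of degree less than $2r$ that matches $t^{c_1}$ and its derivative at each $t_i$. Since $0<c_1<2r$, the ratio $(t^{c_1}-\pi)/q^2$ is bounded on $[0,\infty)$. Since $\pi(t_i)>0$, the ratio $-\pi/q^2$ is bounded above on $\mathbb R$.

For large $\Lambda$, the polynomial $F=\Lambda q^2+\pi$ is therefore positive on $\mathbb R$, and so is a sum of two squares. Moreover $F(t)\ge t^{c_1}$ for $t>0$, with equality exactly at the $t_i$. Put
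$$\bar a=\frac{\sum_{l\ge2}c_la_l}{2r-c_1},\qquad Q(a)=\bar a^{2r}F(a_1/\bar a).$$
Then $Q$ satisfies (P). By the arithmetic–geometric mean inequality,
$$Q(a)\ge a_1^{c_1}\bar a^{2r-c_1}\ge\prod_la_l^{c_l}.$$
For $a>0$, equality holds exactly when $a_2=\dots=a_d$ and $a_1/a_2\in\{t_1,\dots,t_r\}$.

When $d=2$, the critical points of $J(t,1)$ are roots of $t\,\partial_tB(t,1)-c_1B(t,1)$. This polynomial has degree at most $2r$, and under (P) it is nonzero at $t=0$. Having $r+1$ minimizers would require $2r+1$ critical points.

2. Choose disjoint groups $I_1,\dots,I_N$, each consisting of $r$ indices with $k_l=0$. Let $a_*$ be one variable outside these groups. Define
$$q_0=\sum_{l\notin\bigcup I_i}\frac{c_l}{2r}a_l^r+\frac{r}{2\rho}\sum_{i=1}^N\prod_{l\in I_i}a_l .$$
The coefficients sum to one. The arithmetic–geometric mean inequality gives $q_0^2\ge\prod_la_l^{c_l}$, with equality when all monomials in $q_0$ are equal.

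Name two of the variables in group $i$ as $y_i$ and $y_i'$. Consider the following forms:

- $y_iy_i'-a_*^2$, for each $i$;
- $a_l-a_*$, for each remaining variable;
- $a_*^2\,g((y-y')/a_*)$, for $g$ in a linearly independent system of equations for $Z$ that includes $|z|^2-1$.

Multiply each by a power of $\sum_la_l$ to give it degree $r$. Let $Q$ be $q_0^2$ plus the sum of their squares. The number of squares is at most $1+d+N(N+1)/2\le2^d$.

Normalize $a_*=1$. At a common zero of the listed forms, every monomial in $q_0$ equals one. Thus $J\ge1$, with equality exactly at the common zeros. The map $(y_i,y_i')\mapsto y_i-y_i'$ is a homeomorphism from the positive branch of $y_iy_i'=1$ onto $\mathbb R$. Hence the set of positive common zeros is homeomorphic to $Z$.

If $a\ge0$ and $Q(a)=0$, then $q_0=0$ forces $a_*=0$. The listed equations then give $y=y'$ and $y_iy_i'=0$, and all remaining variables vanish. This proves (P).

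3. Take $0<t_1<\dots<t_r$ and
$$Q(a)=\sum_{l<d}\prod_{i=1}^r(a_l-t_ia_d)^2+\epsilon a_d^{2r},$$
which satisfies (P). On the slice $a_d=1$, take small disjoint closed balls around the points of $\{t_1,\dots,t_r\}^{d-1}$. At their centers $J=O(\epsilon)$. On their boundaries $J$ has a positive lower bound independent of $\epsilon$. For small $\epsilon$, each ball therefore contains a local minimizer.

On a small enough ball around $(t_1,\dots,t_1)$ we have $J\ge\frac\epsilon2t_1^{c_d-2r}$, while $J=\epsilon t_r^{c_d-2r}$ at $(t_r,\dots,t_r)$. Taking $t_r/t_1$ large gives the prescribed factor. The conclusions rest on finitely many strict inequalities on compact sets, so they persist under perturbation. ∎

Part 2 is a universality statement in the spirit of Mnëv (1988). Any compact real algebraic set can be described by quadratic equations after new variables are introduced for monomials. One further variable places two disjoint copies of it on a large sphere. By the Nash–Tognoli theorem (Bochnak et al., 1998, Chapter 14), every closed smooth manifold is diffeomorphic to a real algebraic set. So, for fixed $p$ and $|k|$ with $p-|k|\ge2$ and for large enough $d$, any closed connected manifold can be a component of the set of optimal bandwidths.

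**Corollary 1.** *Consider the diagonal case with a kernel whose moments are rational. Fix $p$ and $k$ with $p-|k|\ge2$, padding $k$ with zeros as $d$ grows. Let $v$ be the indicator of $[-1,1]^d$, and let $f$ and $\sigma$ be constant near this cube. Given $d$ and a rational polynomial $m$ of degree at most $p+3$, it is coNP-hard to decide whether an optimal bandwidth exists.*

*Proof.* It is NP-complete to decide whether given integers $n_1,\dots,n_{d-1}$ admit signs with $\sum_l\pm n_l=0$ (Karp, 1972). Take the $d$ forms
$$(a_l-a_d)(a_l-2a_d)\quad(l<d),\qquad\sum_{l<d}n_l(2a_l-3a_d),$$
and multiply them by powers of $\sum_la_l$ to reach degree $r$. Apply the construction of Lemma 1 with $\psi_i=x_i$, which are orthogonal and have equal norms. This produces a rational polynomial $m$ in polynomial time.

If suitable signs exist, $B$ vanishes on a ray in $\mathcal A$. Then $\inf R=0$, and the infimum is not attained. Otherwise (P) holds, and a minimizer exists. ∎

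By contrast, when $p-|k|\le1$ in the diagonal case, $B$ is a positive semidefinite quadratic form and (P) can be checked by linear programming.

## 4. ASYMPTOTIC DISTRIBUTION WITH DATA-DRIVEN BANDWIDTHS

A selected bandwidth may stay random in the limit, and a numerical search may stop at a local minimum. We now give a distribution theory that allows both. Let $\mathcal X=\{x:f(x)>0,\ \sigma(x)>0\}$, and define
$$T_n(x;H)=\frac{\widehat{D^km}(x;H)-\mu_n(x;H)}{s(x;H)},\qquad x\in\mathcal X .$$
In the next theorem $H$ may be any nonsingular matrix, for any kernel in Assumption 1(b). No smoothness of $m$, $f$ or $\sigma$ is needed. We write $\Phi$ for the standard normal distribution function.

**Theorem 4.** *Let Assumptions 1(a) and 1(b) hold. Let $\hat H$ be any measurable function of the data, not depending on $x$, such that*
$$\|\hat H\|\xrightarrow{p}0,\qquad n|\det\hat H|\xrightarrow{p}\infty .$$
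*Then the following hold.*

1. $\displaystyle\int_{\mathcal X}\sup_z\big|P\{T_n(x;\hat H)\le z\}-\Phi(z)\big|\,dx\to0.$
2. *For each fixed set $E\subset\mathcal X$ of positive measure and each $z$, the fraction of points $x\in E$ with $T_n(x;\hat H)\le z$ converges in probability to $\Phi(z)$.*

The proof is in the Appendix. Its idea is that at window volume $g$ there are about $1/g$ nearly independent windows, but only polynomially many (in $1/g$) essentially different bandwidth matrices. A choice among so few alternatives cannot distort a positive fraction of the windows. Russo and Zou (2016) use a related principle to bound selection bias.

**Corollary 2.** *Let Assumption 1 hold, in the diagonal or the full case. Put $\hat A=\hat H\hat H^\top$, and suppose that $\hat A/h_n^2$ and its inverse are $O_p(1)$. Define*
$$\tilde T_n(x)=\frac{\widehat{D^km}(x;\hat H)-D^km(x)-b(x;\hat A)}{s(x;\hat H)}.$$

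1. $\displaystyle\int_{\mathcal O}\sup_z|P\{\tilde T_n(x)\le z\}-\Phi(z)|\,dx\to0$.
2. *At a prespecified $x\in\mathcal O$, $\tilde T_n(x)\xrightarrow{d}N(0,1)$ under either of two further conditions. The first is that $\hat A/h_n^2$ has a nonrandom probability limit. The second is that $\hat H$ does not use the responses with $|X_i-x|\le\varrho_n$, where $\varrho_n/h_n\to\infty$.*

*Both statements remain true when the unknown functions in $b$ and $s$ are replaced by pointwise consistent estimators.*

Under (P), the hypothesis on $\hat A$ holds for every plug-in selector that minimizes (3.3) with consistently estimated coefficients. This follows from the proof of Theorem 2(1). If the optimal bandwidth is unique, such a selector also meets the first condition in part 2, which is that of Li and Li (2010). The argument proposed by Gu et al. (2015) is thus valid under (P) when $p-|k|\le1$, and generically at all orders.

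The exceptional points in Theorem 4 cannot be removed for arbitrary selectors. Suppose that $\hat H$ is whichever of $h_nI$ and $2h_nI$ gives the larger value of $T_n(x_0;\cdot)$. The limit at $x_0$ is then the maximum of two distinct, jointly normal standard variables, and it has positive mean.

## 5. CONCLUDING REMARKS

Uniqueness of the optimal bandwidth is governed by the difference between the polynomial order and the derivative order. A difference of at most one gives a strictly convex problem. With several regressors, a larger difference gives a problem that generically has one solution but can have many local minima. In either case, the usual normal approximation holds at most points for any global selector satisfying the conditions of Theorem 4.

Theorems 1–3 concern interior points, and for nondiagonal matrices they use the Gaussian kernel. Theorem 4 does not cover a bandwidth chosen separately at each evaluation point, and its proof uses independence of the observations. Boundary criteria, local selectors and dependent data are not treated here.

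## 6. APPENDIX: PROOFS OF THEOREM 1, THEOREM 4 AND COROLLARY 2

Throughout, $U_i=H^{-1}(X_i-x)$, $\varphi=K\zeta$, and
$$S(x;H)=\frac{\sum_i(K\zeta\zeta^\top)(U_i)}{n|\det H|},\qquad\xi(x;H)=\frac{\sum_i\varphi(U_i)\sigma(X_i)\varepsilon_i}{(n|\det H|)^{1/2}} .$$

### 6.1. Proof of Theorem 1

Put $w=H^\top\nabla f(x)/f(x)$. For each fixed polynomial $g$, uniformly in $x$ and $H$,
$$\frac{\sum_iK(U_i)g(U_i)}{n|\det H|f(x)}=\int K(u)g(u)(1+w^\top u)\,du+o_p(h_n). \tag{6.1}$$
The expansion of the mean follows from $f\in C^1$ and the decay of $K$. Bernstein's inequality on a polynomially fine grid of $(x,H)$, together with Lipschitz continuity, bounds the fluctuation by $O_p(\{\log n/(nh_n^d)\}^{1/2})$. This is $o_p(h_n)$, since $(nh_n^d)^{-1/2}=h_n^{2r+|k|}$.

Let $\Pi_n$ be the weighted least squares projection onto polynomials in $u$ of degree at most $p$. These are spanned by the $P_\alpha$ with $|\alpha|\le p$. By (6.1), orthogonality and the three-term recurrence,
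$$\Pi_nP_\alpha=\sum_lw_l\gamma_{\alpha_l}P_{\alpha-e_l}+o_p(h_n)\quad(|\alpha|=p+1),\qquad\Pi_nP_\alpha=O_p(h_n)\quad(|\alpha|=p+2).$$
In both cases $u^\alpha-P_\alpha$ has degree at most $|\alpha|-2\le p$, so $\Pi_n$ reproduces it.

Let $\tau_\alpha$ be the Taylor coefficients of $u\mapsto m(x+Hu)$. For each $\epsilon>0$, the remainder after order $p+2$ is at most $|Hu|^{p+2}(\epsilon+C_\epsilon|Hu|)$ on the support of the design. Its projection is therefore $o_p(h_n^{p+2})$. Thus the fit to the noiseless data, minus the Taylor polynomial of degree $p$, equals
$$\sum_{p<|\alpha|\le p+2}\tau_\alpha(u^\alpha-P_\alpha)+\sum_{|\alpha|=p+1}\tau_\alpha\sum_lw_l\gamma_{\alpha_l}P_{\alpha-e_l}+o_p(h_n^{p+2}). \tag{6.2}$$
We apply $D_y^k$ at $y=Hu=0$. The remainder becomes $o_p(h_n^{p+2-|k|})$, which is $o_p(h_n^{2r})$.

In the diagonal case, $\tau_\alpha=h^\alpha m_\alpha(x)$, and Notation 1(iii) gives (3.1).

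In the full case, $P_\alpha=e^{-\Delta/2}u^\alpha$ and $\gamma_{\alpha_l}P_{\alpha-e_l}=\partial_lP_\alpha$, where $\Delta$ is the Laplacian in $u$. Under $y=Hu$, $\Delta$ becomes $\Delta_A$ and $w^\top\nabla_u$ becomes $(\nabla f/f)^\top A\nabla_y$. Taking the terms of degree $|k|$ in (6.2) gives (3.2).

The concentration argument above also gives, uniformly,
$$S\xrightarrow{p}fM,\qquad(n|\det H|)^{-1}\sum_i(\varphi\varphi^\top)(U_i)\sigma^2(X_i)\xrightarrow{p}\sigma^2f\Gamma .$$
Hence the conditional variance is $s^2(1+o_p(1))$. In the diagonal case, both $s^2$ and $V$ are proportional to $\prod_la_l^{-k_l-1/2}$.

In the full case, let $\Pi$ be the projection onto polynomials of degree at most $p$ in $L^2(N(0,A))$. Then $nfs^2/\sigma^2$ is the squared $L^2$ norm of the kernel representing $g\mapsto D^k\Pi g(0)$. By the Hermite generating function, this functional maps $e^{i\omega^\top y}$ to
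$$(i\omega)^k\chi(\omega^\top A\omega),\qquad\chi(t)=e^{-t/2}\sum_{j<r}\frac{(t/2)^j}{j!}.$$
By Plancherel's theorem and polar coordinates, the squared norm is proportional to $\int_{|\omega|=1}\omega^{2k}(\omega^\top A\omega)^{-\rho}d\omega$. The same is true of $V(A)$. ∎

### 6.2. Proof of Theorem 4

We use a standard consequence of symmetrization and the sub-Gaussian entropy bound (van der Vaart and Wellner, 1996, Sections 2.2–2.3).

**Lemma 2.** *Let $g_i$ be independent, mean-zero random functions on a subset of $\mathbb R^\nu$ of diameter $\eta$, with $|g_i(\tau)-g_i(\tau')|\le L_i|\tau-\tau'|$. Then, for every $\tau_0$ in that set,*
$$E\sup_\tau\Big|\sum_i\{g_i(\tau)-g_i(\tau_0)\}\Big|^2\le C(\nu)\,\eta^2\sum_iEL_i^2 .$$

Choose $\delta_n\to0$ so that, with probability tending to one, $\hat H$ belongs to
$$\mathcal H_n=\{H:\|H\|\le\delta_n,\ n|\det H|\ge1/\delta_n\}.$$
After removing a set of arbitrarily small measure, we may assume that $f$ and $\sigma$ are bounded away from zero on $\mathcal X$.

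Let $Z\sim N(0,1)$. Let $\psi_n(x,t)$ be any nonrandom measurable functions, bounded by one and 1-Lipschitz in $t$. We shall prove that
$$\sup_{H\in\mathcal H_n}\Big|\int_{\mathcal X}\{\psi_n(x,T_n(x;H))-E\psi_n(x,Z)\}\,dx\Big|\xrightarrow{p}0. \tag{6.3}$$
Fix a small $\eta>0$ and put $\theta=1/(d^2+1)$. Constants depend on $\eta$ only when so indicated.

*Step 1: covering the bandwidths.* If $H\in\mathcal H_n$ and $2^{-j-1}<|\det H|\le2^{-j}$, then $\|H^{-1}\|\le2^{j+1}$. An $\eta2^{-j-1}$-net of these matrices has at most $C_\eta2^{jd^2}$ points. Hence $\mathcal H_n$ is covered by cells
$$\mathcal C(G)=\{H:\|H^{-1}G-I\|\le\eta\}$$
with at most $C_\eta n^{d^2}$ centers $G\in\mathcal H_n$. Write $g=|\det G|$. Since the smallest relevant $j$ tends to infinity,
$$\sum_Gg^{1/\theta}\to0. \tag{6.4}$$

*Step 2: the design.* Let $\chi$ be bounded and integrable, and let $\varpi$ be either $1$ or $\sigma^2$. Put
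$$\mathcal L(G)=\int_{\mathcal X}\Big|\frac1{ng}\sum_i\chi(G^{-1}(X_i-x))\varpi(X_i)-\varpi(x)f(x)\int\chi\Big|\,dx .$$
The variance at each $x$ is $O(1/(ng))$, and translation is continuous in $L^1$. Hence $E\mathcal L(G)\to0$ uniformly in $G$.

Changing one $X_i$ changes $\mathcal L(G)$ by at most $C/n$. As in Devroye (1991), the bounded differences inequality gives $P(\mathcal L-E\mathcal L>t)\le e^{-cnt^2}$. A union bound then yields $\max_G\mathcal L(G)\xrightarrow{p}0$.

For $\|\tau-I\|\le\eta$ we have
$$\big\|\,|\det\tau|(K\zeta\zeta^\top)(\tau u)-(K\zeta\zeta^\top)(u)\big\|\le C\eta(1+|u|)^{-d-1}.$$
Taking $\tau=H^{-1}G$ and integrating over $x$, we conclude that
$$\max_G\int_{\mathcal X}\sup_{H\in\mathcal C(G)}\|S(x;H)-f(x)M\|\,dx\le C\eta+o_p(1). \tag{6.5}$$

*Step 3: oscillation within a cell.* Define $\xi^0(x;G)$ as $\xi(x;G)$ with $\varphi$ replaced by $\varphi^0(u)=\varphi(u)1\{|u|\le1/\eta\}$. In this step, expectations and norms are conditional on the design.

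Tile $\mathbb R^d$ by the sets $G(z+[0,1)^d)$, $z\in\mathbb Z^d$. At most $C/g$ tiles meet the support of $f$. Let $N_z$ be the number of observations in tile $z$, and let $\xi_z$ and $\xi_z^0$ be their contributions to $\xi$ and $\xi^0$. Put
$$O_z(x)=\sup_{H\in\mathcal C(G)}|\xi_z(x;H)-\xi^0_z(x;G)|,\qquad W_z=\int O_z(x)^\theta dx .$$

Take $L=(d+1)/\theta$. Near $I$, the map $\tau\mapsto|\det\tau|^{1/2}\varphi(\tau u)$ has Lipschitz constant at most $C(1+|u|)^{-L}$. Also $|\varphi(u)-\varphi^0(u)|\le C\eta(1+|u|)^{-L}$. Lemma 2 gives
$$\|O_z(x)\|_2\le C\eta\,\{N_z/(ng)\}^{1/2}(1+|z-G^{-1}x|)^{-L}.$$
By Minkowski's integral inequality,
$$\|W_z\|_{2/\theta}\le C\eta^\theta g\,\{N_z/(ng)\}^{\theta/2}.$$
Since $\sum_zN_z=n$ and there are at most $C/g$ occupied tiles,
$$\sum_zEW_z\le C\eta^\theta,\qquad\sum_z\|W_z\|_{2/\theta}^2\le Cg .$$

The $W_z$ are independent. The Marcinkiewicz–Zygmund and Markov inequalities give
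$$P\Big\{\sum_z(W_z-EW_z)>\eta\Big\}\le C_\eta g^{1/\theta}.$$
Now use (6.4) and the inequality $\min(1,\sum_zO_z)\le\sum_zO_z^\theta$. With probability tending to one,
$$\max_G\int_{\mathcal X}\min\Big\{1,\sup_{H\in\mathcal C(G)}|\xi(x;H)-\xi^0(x;G)|\Big\}dx\le C\eta^\theta. \tag{6.6}$$

*Step 4: averaging over evaluation points.* Let $F(x,\cdot)$ be nonrandom, measurable and bounded by one. It may depend on $n$ and $G$. Use the larger tiles $(3/\eta)G(z+[0,1)^d)$, and divide them into $2^d$ classes according to the parities of the coordinates of $z$.

Within a class, the integrals of $F(x,\xi^0(x;G))$ over different tiles involve disjoint sets of errors. The squared volumes of the intersections of the tiles with $\mathcal X$ sum to at most $C_\eta g$. By Hoeffding's inequality,
$$P\Big\{\Big|\int_{\mathcal X}\{F(x,\xi^0)-E[F(x,\xi^0)\mid X_1,\dots,X_n]\}dx\Big|>\eta\Big\}\le2^{d+1}e^{-c_\eta/g}. \tag{6.7}$$
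By (6.4), the sum of these bounds over $G$ tends to zero.

We apply (6.7) twice. First take $F=1\{|\xi^0|>\eta^{-1/4}\}$. The conditional mean of $\int|\xi^0|^2dx$ is at most $C$. With probability tending to one, therefore,
$$\max_G\operatorname{vol}\{x\in\mathcal X:|\xi^0(x;G)|>\eta^{-1/4}\}\le C\eta^{1/2}. \tag{6.8}$$

Next put
$$\bar\ell_H=\frac{\ell_H}{(\ell_H^\top M^{-1}\Gamma M^{-1}\ell_H)^{1/2}},\qquad T^0(x;G)=\frac{\bar\ell_G^\top M^{-1}\xi^0(x;G)}{\sigma(x)\sqrt{f(x)}} .$$
The vectors $\bar\ell_H$ are uniformly bounded. Given the design, $T^0$ is a weighted sum of the $\varepsilon_i$, with weights at most $C\delta_n^{1/2}$ in absolute value.

Apply Step 2 to the entries of $\varphi^0\varphi^{0\top}$. It shows that the conditional variance of $T^0$ differs from one by at most $C\eta+o_p(1)$ in $L^1(\mathcal X)$, uniformly in $G$. Lindeberg's theorem applies uniformly to weighted sums with bounded variance and vanishing maximal weight. Together with (6.7), it shows that with probability tending to one,
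$$\max_G\Big|\int_{\mathcal X}\{\psi_n(x,T^0(x;G))-E\psi_n(x,Z)\}dx\Big|\le C\eta. \tag{6.9}$$

*Step 5: conclusion.* When $S$ is nonsingular,
$$T_n(x;H)=\frac{\bar\ell_H^\top\{S(x;H)/f(x)\}^{-1}\xi(x;H)}{\sigma(x)\sqrt{f(x)}} .$$
For $\|\tau-I\|\le\eta$, we have $\zeta(\tau u)=(I+O(\eta))\zeta(u)$ with a matrix not depending on $u$. Hence $\bar\ell_H=\bar\ell_G+O(\eta)$ on $\mathcal C(G)$.

By (6.5), (6.6) and (6.8), the following holds with probability tending to one. For each $G$, outside a set of $x$ of measure at most $C\eta^{\theta/2}$, every $H\in\mathcal C(G)$ satisfies
$$\|S-fM\|\le\eta^{1/2},\qquad|\xi-\xi^0|\le\eta^{\theta/2},\qquad|\xi^0|\le\eta^{-1/4}.$$
At such points $|T_n(x;H)-T^0(x;G)|\le C\eta^{\theta/2}$, because $\theta\le1/2$. Combining this with (6.9) and letting $\eta\to0$ proves (6.3).

Finally, let $\psi$ be bounded by one and 1-Lipschitz. Take
$$\psi_n(x,t)=\psi(t)\operatorname{sign}\{E\psi(T_n(x;\hat H))-E\psi(Z)\},$$
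which is nonrandom. Evaluate (6.3) at $\hat H$ and take expectations. This gives
$$\int_{\mathcal X}|E\psi(T_n(x;\hat H))-E\psi(Z)|\,dx\to0 .$$
For each $\epsilon>0$, the Kolmogorov distance to $\Phi$ is at most $\epsilon$ plus a fixed multiple of the largest such difference over finitely many $\psi$. This proves part 1. Taking $\psi_n(x,t)=\psi(t)1\{x\in E\}$ proves part 2. ∎

### 6.3. Proof of Corollary 2

We may take $\hat H$ symmetric and positive definite, and restrict $h_n\hat H^{-1}$ to a compact convex set of such matrices. On this set $s$ has exact order $h_n^{2r}$ and $b/s$ is bounded at each $x\in\mathcal O$. By Theorem 1, $\tilde T_n(x)=T_n(x;\hat H)+o_p(1)$.

Lemma 2, with $\tau=h_nH^{-1}$, shows that $\xi(x;\cdot)$ is uniformly $O_p(1)$ and stochastically equicontinuous on this set. Substituting consistent estimators in $b$ and $s$ therefore changes $\tilde T_n(x)$ by $o_p(1)$. Part 1 now follows from Theorem 4 and dominated convergence.

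Under the first condition of part 2, equicontinuity reduces the claim to Lindeberg's theorem at a nonrandom bandwidth. Under the second, Lemma 2 and the decay of $K$ show that observations with $|X_i-x|>\varrho_n$ contribute $o_p(1)$ to $\xi$, uniformly in $H$. Given the design and the errors of those observations, $\hat H$ is fixed and the remaining errors are i.i.d. Lindeberg's theorem applies conditionally, with the variance limit found in Section 6.1. ∎
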